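# How much confounding can a Lipschitz encoder hide? Sharp confidence limits in a Gaussian encoding generative model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encoding generative models such as CausalEGM adjust for many covariates through an encoder whose output is standard Gaussian. In this article, we ask how much confounding an $L$-Lipschitz encoder of this kind can hide from $n$ observations. We assume a constant treatment effect, Gaussian noise, and treatment and outcome equations that are linear in the latent features. For Gaussian covariates with a known covariance of bounded norm, the answer depends on a number $\kappa$ computed from the spectrum at scale $n^2$.

Suppose that this number has a finite limit and that the data follow a nondegenerate linear Gaussian law loading on the leading principal components. If $\kappa\le L^2$, no value of the effect can be ruled out. If $\kappa$ exceeds $L^2$ by an explicit margin, the values that cannot be ruled out form an interval with closed-form endpoints, and a U-statistic procedure attains them. We also characterize the spectra that permit uniformly consistent estimation, when the leading eigenvalues exceed $L^{-2}$.

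Finally, we show that knowledge of the covariate law matters. An unknown, nearly isometric generator with zero reconstruction error and $O(\log^2 n)$ latent coordinates can hide a scalar confounder completely, although the effect is estimable once that law is given.

## 1 Introduction

Observational studies in medicine, economics and industry often record many covariates, in the hope that every confounder is among them. Under unconfoundedness, the causal effect is then a function of the observed distribution. Estimating it from a sample requires further structure.

Liu, Chen and Wong (2022) proposed such a structure, called CausalEGM. An encoder maps the covariates to a standard Gaussian vector, and a few blocks of this vector drive the treatment and the outcome. Their networks are equicontinuous, which they suggest ensuring by gradient constraints. For a fixed number $p$ of covariates, their Theorem 3.3 bounds the limiting squared errors of the fitted equations by twice a reconstruction gap $\delta$. They expect $\delta$ to be small under a dimension reduction property, which they illustrate with Gaussian covariates and principal component analysis (PCA).

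Since the method is intended for large $p$, we ask what any procedure can guarantee in this model when $p$ grows with $n$. The encoder has a fixed budget of slope. The part of the confounding that is visible in the data uses some of this budget, and the rest can be spent on confounding that $n$ observations cannot detect. For linear treatment and outcome equations, we compute this tradeoff exactly.

### 1.1 Related works

Robins and Ritov (1997) showed that unconfoundedness alone does not give uniformly consistent estimators. Robins et al. (2008, 2009) obtained minimax rates under smoothness in fixed dimension. Chen, Liu and Mukherjee (2024) gave consistent moment estimators for high-dimensional Gaussian covariates and generalized linear nuisance functions. Melnychuk, Frauen and Feuerriegel (2024) bound the bias caused by a given representation, and Huang (2026) finds an error floor caused by unresolved spatial scales.

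The closest work is on regression. Bizeul and Klartag (2025) proved that the minimax risk for Lipschitz functions of a standard Gaussian vector is of order $\log p/\log n$ over a wide range of $n$. Adcock, Griebel and Maier (2024) and Y. Liu (2026) use weighted Hermite expansions to treat Lipschitz operators.

We borrow several ideas. Random multilinear polynomials appear in the lower bound of Bizeul and Klartag. Weighted quadratic estimators and their U-statistic form go back to Donoho and Nussbaum (1990) and Laurent (1996). Judging an honest interval by its behavior at one law follows Low (1997). The slow spiral in our proofs is the classical example of John (1961).

Our results go beyond this literature in three respects. 1) We obtain the exact limiting confidence interval for a causal effect, for general spectra. This requires hard examples that have an exactly Gaussian output and lose no constant factor in their slope. 2) We give a necessary and sufficient dimension reduction property. 3) We separate a known generator from a learned one.

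Our interval resembles the sensitivity bounds of Altonji, Elder and Taber (2005), Oster (2019), and Cinelli and Hazlett (2020). There, the strength of hidden confounding relative to observed confounding is postulated. Here every confounder is measured, and that ratio is derived.

## 2 Method

### 2.1 Problem Formulation

We observe $n$ independent copies of $(V,X,Y)$, with covariates $V\in\mathbb R^p$, a real treatment $X$ and a real outcome $Y$. The latent vector is $Z=e(V)=(Z_0,Z_1,Z_2,Z_3)\in\mathbb R^q$, where the blocks $Z_0$ and $Z_1$ are nonempty. The model is

$$X=h(Z_0,Z_2)+\epsilon_2,\qquad Y=\beta X+f(Z_0,Z_1)+\epsilon_1. \tag{1}$$

The noises are centered Gaussians with unknown positive variances, and $V,\epsilon_1,\epsilon_2$ are independent. We choose units so that $\operatorname{var}X,\operatorname{var}Y\le1$. We call $h$ and $f$ the *heads*.

**Assumption 1 (Gaussian covariates).** $V\sim\mathcal N(0,\Sigma)$ with known $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ and $\lambda_1\ge\dots\ge\lambda_p>0$. Both $p$ and $\Sigma$ may depend on $n$, and $\sup_n\lambda_1<\infty$.

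**Assumption 2 (Gaussian encoder and linear heads).** The encoder $e$ is $L$-Lipschitz for a fixed $L$, and $e(V)\sim\mathcal N(0,I_q)$. The heads are linear.

Let $\mathcal M_n$ be the resulting class of laws. The dose-response function is $\mu(x)=\beta x$. We omit the boundedness assumption of Liu, Chen and Wong, since a Gaussian output is unbounded. Our lower bounds also hold in every larger model, including those with nonlinear heads.

Write $O=(X,Y)^\top$. The noise covariance $N=\operatorname{cov}(O\mid V)$ is a constant matrix, and it identifies the effect:

$$\beta=\beta(N):=N_{12}/N_{11}.$$

### 2.2 The cost of hiding a feature

For $t>1$, define

$$\kappa_n(t)=\min\Big\{\sum_{i=1}^d\frac1{\lambda_{j_i}}:\ d\ge1,\ \ j_1,\dots,j_d\in\{1,\dots,p\},\ \ j_1\cdots j_d\ge t\Big\}. \tag{2}$$

For intuition, take a random multilinear form whose $i$-th argument uses about $j_i$ leading components. It has about $j_1\cdots j_d$ coefficients, and at unit variance its typical squared slope is at most about $\sum_i1/\lambda_{j_i}$. It becomes undetectable when it has many more than $n^2$ coefficients. For $\Sigma=I$, we have $\kappa_n(t)=\lceil\log t/\log p\rceil$.

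### 2.3 A confidence interval for the causal effect

For a multi-index $\nu\ne0$, let $\psi_\nu(V)$ be the corresponding orthonormal Hermite polynomial of $\Sigma^{-1/2}V$. Put $\omega_\nu=\sum_j\nu_j/\lambda_j$ and $c_\nu=\mathbb E[O\psi_\nu(V)]\in\mathbb R^2$. We retain the indices

$$\mathcal A=\{\nu\neq 0:\omega_\nu<k_n\},\qquad k_n=\min\{\kappa_n(n^2e^{-\sqrt{\log n}}),\ \log\log n\}.$$

For $k_n>L^2$, define

$$A_n=\mathbb E[OO^\top]-\sum_{\nu\in\mathcal A}\frac{k_n-\omega_\nu}{k_n-L^2}\,c_\nu c_\nu^\top,\qquad B_n=\mathbb E[OO^\top]-\sum_{\nu\in\mathcal A}c_\nu c_\nu^\top .$$

We write $\preceq$ and $\prec$ for the semidefinite and definite orders on symmetric matrices.

**Lemma 2.1.** If $k_n>L^2$, every law in $\mathcal M_n$ satisfies $A_n\preceq N\preceq B_n$.

We obtain $\hat A$ and $\hat B$ by replacing $\mathbb E[OO^\top]$ with its sample mean and $c_\nu c_\nu^\top$ with

$$\frac1{n(n-1)}\sum_{i\ne j}O_iO_j^\top\psi_\nu(V_i)\psi_\nu(V_j).$$

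The confidence interval is

$$\hat I_n=\Big\{\beta(N):\ N_{11}>0,\ \ \hat A-\frac{I}{\log n}\preceq N\preceq\hat B+\frac{I}{\log n}\Big\}.$$

Such sets have a closed form.

**Lemma 2.2.** Let $A\preceq B$ be symmetric $2\times2$ matrices with $A_{11}>0$. Then $\{\beta(N):A\preceq N\preceq B\}$ is the closed interval with endpoints

$$\beta_\pm(A,B)=\frac{\beta(A)+\beta(B)}2\pm\frac12\sqrt{\big(\beta(A)-\beta(B)\big)^2+\frac{\det(B-A)}{A_{11}B_{11}}}. \tag{3}$$

## 3 Theoretical Analysis

Section 3.1 introduces the laws at which we compare procedures. Section 3.2 shows that $\hat I_n$ is optimal at these laws. Section 3.3 treats consistency, and Section 3.4 treats unknown generators. All proofs are in the appendices.

### 3.1 Problem Setup and Notation

Confidence sets $I_n$ are *honest at level* $1-\alpha$ if $\liminf_n\inf_{P\in\mathcal M_n}P^{\otimes n}(\beta\in I_n)\ge1-\alpha$. We allow $\alpha=0$. We examine such sets when the data happen to follow an ordinary linear model.

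**Assumption 3 (reference law).** The dimension $q$ is fixed and $\lambda_{q+2}\ge L^{-2}$. Under $P_n^0$, the vector $(V,O)$ is centered and jointly Gaussian, with $\operatorname{cov}V=\Sigma$ and $\operatorname{var}X,\operatorname{var}Y\le1$. We have $\mathbb E[O\mid V]=MV$, where column $j$ of $M=M_n$ vanishes whenever $\lambda_j<L^{-2}$. Moreover,

$$C_n:=M\Sigma M^\top\to C,\qquad S_n:=\operatorname{cov}(O\mid V)\to S\succ0,\qquad J_n:=M(L^2\Sigma-I)M^\top\to J\succ0 .$$

Thus $C$ is the explained covariance, $S$ is the residual covariance, and $J$ measures the unused slope. Note that $L^2C\succeq J\succ0$. For large $n$, the law $P_n^0$ itself belongs to $\mathcal M_n$, as shown in Appendix A.

### 3.2 Sharp confidence limits

**Theorem 3.1 (Coverage).** Suppose Assumptions 1 and 2 hold and $\liminf_nk_n>L^2$. Then $\hat I_n$ is honest at level one.

The next theorem is the main construction. It moves a part $S-N$ of the residual covariance into the encoder without a detectable change in the data.

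**Theorem 3.2 (Hidden Confounding).** Suppose Assumptions 1–3 hold, and that $\kappa_n(n^{2+\varepsilon})\le\kappa$ for some constants $\varepsilon>0$ and $\kappa<\infty$ and all large $n$. Let $N$ satisfy

$$0\prec N\prec S,\qquad(\kappa-L^2)(S-N)\prec J. \tag{4}$$

Then there are priors $\pi_n$, supported on laws in $\mathcal M_n$ with noise covariance $N$, such that

$$\mathrm{TV}\Big(\int P^{\otimes n}\,d\pi_n(P),\ (P_n^0)^{\otimes n}\Big)\to0 .$$

In these laws the treatment depends on $V$ only through one coordinate of $Z_0$. They therefore satisfy the modified unconfoundedness assumption of Liu, Chen and Wong with a scalar confounder. Combining the two theorems gives our main result.

**Theorem 3.3 (Sharp Limit).** Suppose Assumptions 1–3 hold, and that $\kappa_n(t_n)\to\kappa<\infty$ for every sequence $t_n=n^{2+o(1)}$. Let $I_n$ be any confidence sets that are honest at level $1-\alpha$.

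(i) Suppose $(\kappa-L^2)S\succ J$, and put

$$\beta_\pm=\beta_\pm\Big(S-\frac{J}{\kappa-L^2},\ S\Big).$$

Under $P^0_n$, every $b\in(\beta_-,\beta_+)$ lies in $I_n$ with probability at least $1-\alpha-o(1)$, while the endpoints of $\hat I_n$ converge in probability to $\beta_\pm$. Every estimator has worst-case mean absolute error at least $(\beta_+-\beta_-)/2-o(1)$ over $\mathcal M_n$.

(ii) Suppose $\kappa\le L^2$. Under $P_n^0$, every $b\in\mathbb R$ lies in $I_n$ with probability at least $1-\alpha-o(1)$.

Between these two regimes, Theorems 3.1 and 3.2 still apply. The constraint $N\succ0$ may then be active, and we do not claim a closed form.

### 3.3 Consistency analysis

For consistency we can allow nonlinear heads. Let $\mathcal M_n'$ be defined like $\mathcal M_n$, except that the heads are arbitrary $1$-Lipschitz functions with mean zero and $\operatorname{var}\epsilon_2\ge1/4$.

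**Theorem 3.4 (Consistency).** Suppose Assumption 1 holds, $q$ is fixed, and $\liminf_n\lambda_{q+2}>L^{-2}$. An estimator of $\beta$ that is consistent uniformly over $\mathcal M_n'$ exists if and only if

$$\#\{j:\lambda_j\ge t\}\le n^{o(1)}\quad\text{for every fixed }t>0. \tag{5}$$

The relevant dimension reduction property is therefore a count of large eigenvalues. The share of variance explained by $q$ components may tend to zero.

### 3.4 Unknown generator

So far the covariate law was known, whereas an encoding generative model has to learn it. Let $\mathcal G_n$ be the class of laws (1) with linear heads in which

$$V=g(Z),\qquad Z\sim\mathcal N(0,I_q),\qquad e\circ g=\mathrm{id},$$

where $g$ and $e$ are both $L$-Lipschitz and $\operatorname{var}\epsilon_2\ge1/4$. Reconstruction is exact, so the gap $\delta$ is zero. The dimension of $Z_3$ may grow with $n$.

**Theorem 3.5 (Unknown Generator).** For every $L>1$ there is a constant $K_L$ such that the following holds when $q\ge K_L\log^2n$ and $p\ge2q^4$.

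(i) There are laws $P_n^*$, under which $O\sim\mathcal N(0,I_2)$ is independent of $V$, with this property. For each $\beta\in[-1,1]$, there are priors on laws in $\mathcal G_n$ with effect $\beta$ whose $n$-sample mixtures are within $o(1)$ of $(P_n^*)^{\otimes n}$ in total variation.

(ii) If also $q=n^{o(1)}$, an estimator that is given the law of $V$ can be consistent uniformly over $\mathcal G_n$.

Applying (i) with a power of $n$ in place of $n$ shows that polynomially many unlabeled covariate vectors do not help, once $K_L$ is enlarged.

## 4 Examples

Let $L>1$ and $p=n^{1/a+o(1)}$, where $a>0$ and $2a$ is not an integer.

**Isotropic covariates.** For $\Sigma=I$, we have $\kappa=\lceil2a\rceil$ and $J=(L^2-1)C$. When $\kappa>L^2$, the hidden covariance $S-N$ is bounded by $rC$, where

$$r=\frac{L^2-1}{\lceil2a\rceil-L^2}.$$

For $C=S=I/2$ and $r<1$, the limiting endpoints are $\pm r/(2\sqrt{1-r})$.

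The simulations of Liu, Chen and Wong use $n=20000$ and $p=200$, so that $a\approx1.87$ and $\kappa=4$. Along a sequence with this exponent, $L=1.2$ gives endpoints near $\pm0.094$, and $L\ge2$ leaves every effect possible. These are limits, not finite-sample bounds.

**The reconstruction gap.** Keep $\Sigma=I$ and $C=S=I/2$. For small $t>0$, apply Theorem 3.2 with

$$S-N=t\begin{pmatrix}2&\pm1\\ \pm1&2\end{pmatrix}. \tag{6}$$

The two effects are $\mp t/(1/2-2t)$. Each encoder constructed has a linear decoder whose mean squared error exceeds the PCA value $p-q$ by at most $8t$ for large $n$ (see Appendix A).

Now measure the gap against PCA, as in Appendix B of Liu, Chen and Wong. For small $\delta$, every estimator has worst-case mean absolute error at least $\delta/4-o(1)$ over the laws with gap at most $\delta$.

**Other spectra.** Suppose a fixed number (at least $q+2$) of eigenvalues equal one and the rest equal $\tau<1$. Then $\kappa=\lceil2a\rceil/\tau$, and uniform consistency fails however small the constant $\tau$ is. In contrast, $\lambda_j=1/(1+\log j)$ satisfies (5) for any growth of $p$.

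## 5 Conclusion

With Gaussian covariates and linear heads, the slope that an encoder leaves unused determines the confounding it can hide. In the regime of Theorem 3.3(i), formula (3) gives the resulting limit of inference exactly. An exact and nearly isometric encoder-decoder pair does not remove the difficulty when the generator is unknown.

Several questions remain. We do not know the sharp interval for nonlinear heads, for binary treatments, or at nonlinear reference laws. Our construction also converges slowly, and useful finite-sample constants would need a different argument.

## Appendix A. Proofs of Theorems and Lemmas

We use the following standard facts.

- **(F1)** An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$. It deviates from its mean by more than $\ell t$ with probability at most $2e^{-t^2/2}$. The operator norm of an $a\times b$ standard Gaussian matrix exceeds $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$.
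- **(F2)** A polynomial $P$ of degree $d$ in Gaussian variables satisfies $\|P\|_4\le3^{d/2}\|P\|_2$.
- **(F3)** $\mathrm{TV}(\mathcal N(0,I),\mathcal N(0,I+\Delta))\le2\|\Delta\|_F$. This follows from Pinsker's inequality when $\|\Delta\|_F\le1/2$, and is trivial otherwise.
- **(F4)** A Lipschitz map on a subset extends with the same constant if it is real-valued (McShane), or if both spaces are Euclidean (Kirszbraun).

**Proof of Lemma 2.1.** Fix $v\in\mathbb R^2$. Since the heads are linear, $\mathbb E[v^\top O\mid V]=b^\top e(V)$ for some vector $b$. This function has mean zero and variance $|b|^2$, and it is $L|b|$-Lipschitz. Expanding it and its gradient in Hermite polynomials gives

$$\sum_\nu\omega_\nu(v^\top c_\nu)^2=\mathbb E|\nabla(b^\top e)(V)|^2\le L^2\sum_\nu(v^\top c_\nu)^2. \tag{7}$$

Hence

$$(k_n-L^2)\sum_\nu(v^\top c_\nu)^2\le\sum_\nu(k_n-\omega_\nu)(v^\top c_\nu)^2\le\sum_{\nu\in\mathcal A}(k_n-\omega_\nu)(v^\top c_\nu)^2 .$$

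Both bounds now follow from $N=\mathbb E[OO^\top]-\sum_\nu c_\nu c_\nu^\top$. ∎

**Proof of Lemma 2.2.** Put $D=B-A$. The admissible matrices are $N=B-\frac12D^{1/2}(I+R)D^{1/2}$, where $R$ is symmetric and $\|R\|\le1$.

Fix $b\in\mathbb R$. Let $x=D^{1/2}(1,0)^\top$, $y=D^{1/2}(-b,1)^\top$, $u=B_{12}-bB_{11}$ and $v=x^\top y$. Then $\beta(N)=b$ if and only if $2u-v=x^\top Ry$. Multiples of a reflection show that $x^\top Ry$ takes exactly the values in $[-|x||y|,|x||y|]$.

Since $|x|^2|y|^2-v^2=\det D$, the value $b$ is attained if and only if $4u(u-v)\le\det D$. Finally,

$$u(u-v)=A_{11}B_{11}(b-\beta(A))(b-\beta(B)).$$

Solving the quadratic inequality gives (3). ∎

**Proof of Theorem 3.1.** List each $j$ with multiplicity $\nu_j$. By (2), every $\nu\in\mathcal A$ gives a tuple with product below $t=n^2e^{-\sqrt{\log n}}$ and length at most $d=\lceil\lambda_1\log\log n\rceil$. At most $t(1+\log t)^{s-1}$ tuples of $s$ positive integers have product at most $t$, as one sees by summing $t/(j_1\cdots j_{s-1})$. Thus $|\mathcal A|\le dt(1+\log t)^d$.

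Each entry of $\hat A$ or $\hat B$ is a sample mean minus a U-statistic. The kernel of the U-statistic is the symmetrization of $O_{1a}O_{2b}K(V_1,V_2)$, where

$$K(v,v')=\sum_{\nu\in\mathcal A}w_\nu\psi_\nu(v)\psi_\nu(v')$$

and the weights $w_\nu$ are bounded. The fourth moments of $O$ are bounded.

By Cauchy–Schwarz and (F2), the kernel has second moment $O(9^d|\mathcal A|)$. Its conditional mean given one observation is an average of terms $O_{1a}\sum_{\mathcal A} w_\nu c_{\nu b}\psi_\nu(V_1)$. These have second moment $O(3^d)$, because $\sum_\nu c_{\nu b}^2\le1$. The estimators are unbiased, so Hoeffding's variance formula gives, uniformly,

$$\mathbb E\|\hat A-A_n\|^2+\mathbb E\|\hat B-B_n\|^2=O\Big(9^d\Big(\frac1n+\frac{|\mathcal A|}{n^2}\Big)\Big)\le e^{-\sqrt{\log n}+O((\log\log n)^2)}. \tag{8}$$

This is $o(1/\log^2n)$. Markov's inequality and Lemma 2.1 complete the proof. ∎

**Proof of Theorem 3.2.** We use Lemma B.1, which is stated and proved in Appendix B. Throughout, $n$ is large.

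*Step 1: blocks of covariates.* Choose $j_1,\dots,j_d$ with $\sum_i1/\lambda_{j_i}\le\kappa$ and product at least $n^{2+\varepsilon}$. Then $d\le\bar d:=\lceil\kappa\sup_n\lambda_1\rceil$. Discard the indices below $n^{\varepsilon/(2\bar d)}$ and relabel. The product is still at least $n^{2+\varepsilon/2}$.

Choose pairwise disjoint sets $E_{l,i}\subset\{q+3,\dots,j_i\}$ of size $\lfloor j_i/(4\bar d)\rfloor$, for $l=1,2$ and $i\le d$. This can be done greedily in increasing order of $j_i$, since at most $j_i/2$ indices are needed through stage $i$. Also let $E_0=\{1,\dots,q+2\}$.

For each of these sets $E$, choose a matrix $\Pi_E$ with $|E|-4$ orthonormal columns supported on $E$, such that

$$M\Sigma^{1/2}\Pi_E=M\Sigma^{-1/2}\Pi_E=0.$$

This is possible because each column is subject to four linear constraints. Write $\xi_{l,i}$ and $\xi_0$ for the corresponding vectors $\Pi_E^\top\Sigma^{-1/2}V$. They are standard Gaussian, and they and $MV$ are mutually independent.

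Each of these vectors depends only on the orthogonal projection of $V$ onto the range of $\Sigma^{-1/2}\Pi_E$. These ranges are orthogonal to one another and to the rows of $M$. As functions of $V$, the vector $\xi_{l,i}$ is $\lambda_{j_i}^{-1/2}$-Lipschitz and $\xi_0\in\mathbb R^{q-2}$ is $L$-Lipschitz. The dimensions $m_i$ of the $\xi_{l,i}$ satisfy the conditions of Lemma B.1 for some $c>0$.

*Step 2: the encoder.* Put $H=S_n-N\succ0$. By simultaneous diagonalization, there are an invertible matrix $\Theta$ and a diagonal matrix of angles $\theta^0=\operatorname{diag}(\theta_1^0,\theta_2^0)$ with

$$C_n=\Theta\cos^2\theta^0\,\Theta^\top,\qquad H=\Theta\sin^2\theta^0\,\Theta^\top .$$

Since $C\succ0$, the angles lie in $[0,\bar\theta]$ for a constant $\bar\theta<\pi/2$.

Let $G=(\Theta\cos\theta^0)^{-1}$, $U=GMV\sim\mathcal N(0,I_2)$ and $\Lambda=GMM^\top G^\top$. Then $GJ_nG^\top=L^2I-\Lambda$ and $GHG^\top=\tan^2\theta^0$. Also $G^\top G=C_n^{-1}$ is bounded below. So (4) and $J\succ0$ give, for a constant $c'>0$,

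$$\Lambda+(\kappa-L^2)_+\tan^2\theta^0\preceq(L^2-c')I. \tag{9}$$

For $l=1,2$, apply Lemma B.1 to $U_l$, $\xi_l=(\xi_{l,i})_i$ and $\theta_l^0$, with independent tensors $T_l$. For admissible tensors this gives independent standard Gaussians

$$\zeta_l=Q_l\big(\Psi_l(U_l,W_l(\xi_l))\big).$$

They are also independent of $\xi_0$, so $(\zeta_1,\zeta_2,\xi_0)\sim\mathcal N(0,I_q)$ exactly.

We next check the slope. By Cauchy–Schwarz and Step 1, each $W_l(\xi_l)$ is $(\sqrt\kappa+o(1))$-Lipschitz in $V$. Their gradients are orthogonal to each other and to the rows of $M$. By (10), the Gram matrix of the gradients of the two functions $\Psi_l(U_l,W_l)$ is almost everywhere at most

$$\cos\theta\,\Lambda\cos\theta+\kappa\sin^2\theta+o(1)I,$$

where $\theta$ is diagonal and $0\le\theta_l\le\theta_l^0$. This matrix equals

$$L^2I+\cos\theta\,\big[\Lambda+(\kappa-L^2)\tan^2\theta-L^2I\big]\cos\theta+o(1)I.$$

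By (9), it is at most $(L^2-c'\cos^2\bar\theta+o(1))I$. The maps $Q_l$ are $(1+o(1))$-Lipschitz, so $\zeta=(\zeta_1,\zeta_2)$ is $L$-Lipschitz. Since $\zeta$ and $\xi_0$ depend on orthogonal subspaces, $(\zeta,\xi_0)$ is $L$-Lipschitz too.

*Step 3: the laws.* Let $P_T$ be the law under which $O$ equals $\Theta\zeta$ plus independent $\mathcal N(0,N)$ noise. Then $\operatorname{cov}O=C_n+S_n$, as under $P_n^0$.

Rotate $\zeta$ so that $\mathbb E[X\mid V]$ is a multiple of its first coordinate. Place that coordinate in $Z_0$, the other in $Z_1$, and $\xi_0$ in the remaining positions. The noise in $Y-\beta(N)X$ is independent of the noise in $X$. Hence (1) holds and $P_T\in\mathcal M_n$. Taking $H=0$ and $\zeta=U$ shows in the same way that $P_n^0\in\mathcal M_n$.

Let $\pi_n$ be the law of $P_T$ when both tensors are conditioned to be admissible.

*Step 4: total variation.* Define $P_T^\circ$ by replacing $\zeta_l$ with $U_l\cos\theta_l^0+F_{T_l}(\xi_l)\sin\theta_l^0$. By Lemma B.1(c), $\mathrm{KL}(P_T\|P_T^\circ)=o(1/n)$ uniformly over admissible tensors. By Pinsker's inequality, this replacement changes the $n$-sample mixture by $o(1)$ in total variation. Removing the conditioning on the tensors costs another $o(1)$.

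Under $P_T^\circ$, we have

$$O-MV=\sum_{l=1}^2a_lF_{T_l}(\xi_l)+\text{noise},$$

where the $a_l$ are the columns of $\Theta\sin\theta^0$. Condition on the $n$ covariate vectors and integrate over the tensors. The residuals are then jointly Gaussian and centered. Each diagonal block of their covariance is $H+N=S_n$, exactly as under $P_n^0$.

The block for observations $s\ne s'$ is $\sum_lK_l(s,s')a_la_l^\top$. Here $K_l(s,s')$ is the product over $i$ of the inner products between the two normalized copies of $\xi_{l,i}$. Thus $\mathbb EK_l(s,s')^2=1/\prod_im_i\le n^{-2-c}$. Since $S_n\to S\succ0$, (F3) bounds the expected conditional distance by $O(n\cdot n^{-1-c/2})\to0$. ∎

**Proof of the decoder bound in Section 4.** When $\Sigma=I$, the variables $U_1,U_2,\xi_0$ are coordinates of $V$ along $q$ orthonormal vectors. Decode $\xi_0$ exactly, decode $U_l$ by $\zeta_l\cos\theta_l^0$, and output zero in the other directions.

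Lemma B.1(c) gives $\mathbb E[U_l\zeta_l]=\cos\theta^0_l+o(1)$. So the error is $p-q+\sum_l\sin^2\theta_l^0+o(1)$. Under (6),

$$\sum_l\sin^2\theta_l^0=\operatorname{tr}((C_n+H)^{-1}H),$$

and this has a limit strictly below $2\operatorname{tr}(S-N)=8t$. ∎

**Proof of Theorem 3.3.** For every $\kappa'>\kappa$, some $\varepsilon>0$ satisfies $\kappa_n(n^{2+\varepsilon})\le\kappa'$ for all large $n$. Otherwise we could choose $n_1<n_2<\cdots$ with $\kappa_{n_i}(n_i^{2+1/i})>\kappa'$, contrary to the hypothesis.

Since the inequalities in (4) are strict, Theorem 3.2 therefore applies to every $N$ satisfying (4). Honesty under the mixture then shows that $\beta(N)\in I_n$ with probability at least $1-\alpha-o(1)$ under $P_n^0$.

(i) Let $A=S-J/(\kappa-L^2)\succ0$. Condition (4) reads $A\prec N\prec S$. This set is connected and dense in $\{A\preceq N\preceq S\}$. By Lemma 2.2, its image under $\beta(\cdot)$ contains $(\beta_-,\beta_+)$.

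For two values $b,b'$ in this interval, the two mixtures are within $o(1)$ of each other. The sum of the two average absolute errors of any estimator is thus at least $|b-b'|(1-o(1))$. Letting $b,b'$ approach the endpoints gives the estimation bound.

Finally, $k_n\to\kappa>L^2$. Under $P_n^0$, every nonzero $c_\nu$ has $\omega_\nu\le L^2$, so $B_n=S_n$ and $A_n=S_n-J_n/(k_n-L^2)$. The endpoints of $\hat I_n$ converge by (8) and (3).

(ii) For any $b$, the matrix $N=t\begin{pmatrix}1&b\\b&1+b^2\end{pmatrix}$ satisfies (4) for small $t>0$, and $\beta(N)=b$. ∎

**Proof of Theorem 3.4.** Suppose (5) holds. A tuple of cost at most $K$ in (2) has at most $K\lambda_1$ entries, each at most $\#\{j:\lambda_j\ge1/K\}$. Its product is $n^{o(1)}$. Hence $k_n\to\infty$.

In $\mathcal M_n'$ we have $|\beta|\le2$, because $\beta^2\operatorname{var}\epsilon_2\le\operatorname{var}Y\le 1$. So the coordinates of $\mathbb E[O\mid V]$ are $3L$-Lipschitz, and the equality in (7) gives

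$$\|B_n-N\|\le\sum_{\omega_\nu\ge k_n}|c_\nu|^2=O(1/k_n).$$

By (F1), the fourth moments of $O$ are bounded, which is all that (8) requires of the heads. Therefore $\beta(\hat B)$ is uniformly consistent.

Suppose (5) fails. Along a subsequence, at least $n^c$ eigenvalues are at least $t$, for some $c,t>0$. Then $\kappa_n(n^3)\le\lceil3/c\rceil/t$. Take the reference law with

$$MV=\big(V_1/\sqrt{2\lambda_1},\ V_2/\sqrt{2\lambda_2}\big),\qquad S_n=I/2,$$

where the subscripts denote coordinates of $V$. Assumption 3 holds along a further subsequence, with $C=I/2$. Apply Theorem 3.2 to the two choices in (6), with a small multiplier. The resulting laws lie in $\mathcal M_n'$, since $\operatorname{var}\epsilon_2$ and the squared norms of the heads are close to $1/2$. Their effects differ by a positive constant and their mixtures are within $o(1)$. No estimator is consistent under both. ∎

**Proof of Theorem 3.5.** (i) We store the confounder in the phase of a complex vector. Write $z=(t,y)$, where $t$ is a coordinate of $Z_0$ and $y\in\mathbb R^r$ with $r=q-1$. Fix a small $\varepsilon>0$ depending only on $L$, and set

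$$R_0=2\sqrt{\log n},\quad R_1=R_0e^{\pi/(2\varepsilon)},\quad\rho=R_1/\varepsilon,\quad\tau=\varepsilon/(2\rho),\quad m=2r^4 .$$

*Step 1: a slowly varying random direction.* Let $\Omega$ be an $m\times2^r$ standard Gaussian matrix, and let

$$\gamma(y)=\bigotimes_{j=1}^r(\cos\tau y_j,\sin\tau y_j).$$

For tensor products $x,x'$ of $r$ planar unit vectors, put $\Delta(x,x')=\langle\Omega x,\Omega x'\rangle/m-\langle x,x'\rangle$. Bernstein's inequality gives $\mathbb P(|\Delta|>1/(4r))\le2e^{-cr^2}$ for each pair, with an absolute constant $c>0$.

Take a $1/(4r)$-net of the circle with $13r$ points. By a union bound over $(13r)^{2r}$ choices, $|\Delta|\le1/(4r)$ on the net with probability $1-o(1)$. Since $\Delta$ is linear in each of its $2r$ factors, we then have $\sup|\Delta|\le1/(4r)+\frac12\sup|\Delta|$. Thus $\sup|\Delta|\le1/(2r)$.

On this event, $|\Omega\gamma|^2\ge m/2$ everywhere. The vectors $\tau^{-1}\partial_j\gamma$ are orthonormal tensor products, so

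$$\Big|\Omega\sum_jv_j\partial_j\gamma\Big|^2\le m\tau^2\Big(|v|^2+\frac{(\sum_j|v_j|)^2}{2r}\Big)\le\frac32m\tau^2|v|^2.$$

Hence $u=\Omega\gamma/|\Omega\gamma|$ is $2\tau$-Lipschitz. We regard its values as unit vectors in $\mathbb C^{m/2}$.

*Step 2: the generator.* Let $\vartheta(s)=\min\{\pi/2,\ \varepsilon\log_+(s/R_0)\}$. The map $w\mapsto we^{i\vartheta(|w|)}$ of $\mathbb C$ and its inverse are $(1+\varepsilon)$-Lipschitz, because $s\vartheta'(s)\le\varepsilon$.

Write $a(t)+ib(t)=te^{i\vartheta(|t|)}$. Then $|a|\le R_1$ everywhere, and $b(t)=0$ for $|t|\le R_0$. Define

$$g(t,y)=\big(y,\ \rho e^{ia(t)/\rho}u(y),\ b(t)\big),$$

padded with zeros. This is possible because $q+m\le p$.

On $[-R_1,R_1]$, the map $a\mapsto\rho e^{ia/\rho}$ multiplies distances by a factor in $[1-\varepsilon,1]$. Replacing $u(y')$ by $u(y)$ in $g(t',y')$ moves it by at most $\varepsilon|y-y'|$. Therefore

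$$\Big(\frac{1-\varepsilon}{1+\varepsilon}-\varepsilon\Big)|z-z'|\le|g(z)-g(z')|\le(1+2\varepsilon)|z-z'|.$$

For small $\varepsilon$, both $g$ and $g^{-1}$ are $L$-Lipschitz. Extend $g^{-1}$ to an encoder $e$ by (F4).

*Step 3: the data.* Put $v=1/(1+2\beta^2)\ge1/3$, and let

$$X=\beta\sqrt{2v}\,t+\epsilon_2,\qquad Y=\beta X-t/\sqrt{2v}+\epsilon_1,\qquad\operatorname{var}\epsilon_2=v,\quad\operatorname{var}\epsilon_1=\tfrac12 .$$

Then $O\sim\mathcal N(0,I_2)$ for every $\beta$. The prior draws $\Omega$ conditioned on the event of Step 1. Removing the conditioning costs $o(1)$ in total variation.

Given the latent vectors and the noises, $(\Omega\gamma(y_s))_{s\le n}$ is Gaussian with covariance $K\otimes I_m$, where $K_{ss'}=\prod_j\cos\tau(y_{sj}-y_{s'j})$. For $s\ne s'$ and large $n$,

$$\mathbb EK_{ss'}^2=\big((1+e^{-4\tau^2})/2\big)^r\le e^{-\tau^2r}.$$

By (F3), we may replace the $u(y_s)$ by independent uniform unit vectors $u_s$ at a cost of at most $2\sqrt m\,ne^{-\tau^2r/2}$. Since $\tau^2$ is a constant divided by $\log n$, this tends to zero when $K_L$ is large.

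Multiplication by a phase preserves the uniform law. So the vectors $e^{ia(t_s)/\rho}u_s$ are independent and uniform, and they are independent of all latent vectors and noises. Also, all $b(t_s)$ vanish with probability at least $1-2/n$. This proves (i), where $P_n^*$ has $V=(y,\rho u,0)$ with $y$ standard Gaussian, $u$ uniform, and $y,u,O$ independent.

(ii) Given the law of $V$, choose any admissible pair $(\tilde g,\tilde e)$ that generates it. Then $\tilde V=\tilde e(V)\sim\mathcal N(0,I_q)$ and $V=\tilde g(\tilde V)$ almost surely. So $Z=e(\tilde g(\tilde V))$, and the coordinates of $\mathbb E[O\mid\tilde V]$ are $L^2$-Lipschitz. Since $q=n^{o(1)}$, the covariance $I_q$ satisfies (5). The first part of the proof of Theorem 3.4 now applies to $(\tilde V,X,Y)$. ∎

## Appendix B. Construction of a hidden Gaussian feature

Fix $\bar d$, $c>0$ and $\bar\theta<\pi/2$. For each $n$, let $d\le\bar d$ and $\theta_0\in[0,\bar\theta]$. Let $m_1,\dots,m_d\ge n^c$ be integers with $\bar m:=\prod_im_i\ge n^{2+c}$.

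Let $U\in\mathbb R$, $\xi_i\in\mathbb R^{m_i}$ and $T\in\mathbb R^{m_1\times\dots\times m_d}$ be independent and standard Gaussian. Put

$$\hat\xi_i=\xi_i/|\xi_i|,\qquad F_T(\xi)=\langle T,\hat\xi_1\otimes\dots\otimes\hat\xi_d\rangle,\qquad\|\xi\|_*=\sum_i|\xi_i| .$$

For fixed $T$, the function $F_T$ is neither Lipschitz nor exactly Gaussian. We repair both defects in $U\cos\theta_0+F_T\sin\theta_0$ at a cost that $n$ samples cannot detect.

Let $R=\log^2n$. Fix a smooth nonincreasing function $\chi$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. With $s=\sqrt{u^2+w^2}$, define

$$\Psi(u,w)=u\cos\theta(s)+w\sin\theta(s),\qquad\theta(s)=\theta_0\,\chi\Big(\frac{\log s}{\log\log n}\Big).$$

Thus $\theta=\theta_0$ for $s\le\log n$, and $\Psi(u,w)=u$ for $s\ge R$. Since $s|\theta'(s)|=o(1)$, we have uniformly

$$\nabla\Psi=(\cos\theta(s),\sin\theta(s))+o(1). \tag{10}$$

The function $\Psi$ is one coordinate of a map that rotates every circle about the origin. It therefore sends $\mathcal N(0,I_2)$ to $\mathcal N(0,1)$.

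**Lemma B.1.** There is a set of *admissible* tensors, of probability $1-o(1)$, and for each admissible $T$ there are real functions $W_T$ and $Q_T$ with the following properties, uniformly in $T$.

(a) $W_T$ is $(1+o(1))$-Lipschitz for $\|\cdot\|_*$, and $Q_T$ is $(1+o(1))$-Lipschitz on $\mathbb R$.

(b) Given $T$, the variable $\zeta=Q_T(\Psi(U,W_T(\xi)))$ is exactly $\mathcal N(0,1)$.

(c) $\mathbb E[(\zeta-U\cos\theta_0-F_T(\xi)\sin\theta_0)^2\mid T]=o(1/n)$.

**Proof of Lemma B.1.** *Step 1: good points.* Let $m=\min_im_i$ and $\eta=m^{-1/4}$. For nonempty $I\subset\{1,\dots,d\}$, put $m_I=\prod_{i\in I}m_i$. Let $T_I(\xi)$ be the multilinear form obtained by inserting $\hat\xi_i$ into each slot $i\notin I$ of $T$. For fixed $\xi$, its entries are independent standard Gaussians. Its norm $\|T_I(\xi)\|$ is its supremum over unit vectors.

Call $\xi$ *good* if

- $|\xi_i|/\sqrt{m_i}$ and $\|T_{\{i\}}(\xi)\|/\sqrt{m_i}$ lie in $[1-\eta,1+\eta]$ for all $i$, and
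- $\|T_I(\xi)\|\le3\sqrt{m_I/m}$ whenever $|I|\ge2$.

In the second case, $\|T_I\|$ is at most the operator norm of a flattening whose two dimensions are at most $m_I/m$. So (F1) shows that $\xi$ fails to be good with probability $e^{-\Omega(\sqrt m)}$. By Markov's inequality, with probability $1-o(1)$ the tensor satisfies

$$\mathbb P(\xi\text{ not good}\mid T)\le b_n:=\exp(-n^{c/3}).$$

We consider only these tensors from now on.

*Step 2: the function $W_T$.* Let $\xi$ and $\xi'$ be good. Put $t_i=|\xi_i-\xi_i'|/(1-\eta)$ and $t=\sum_it_i$. Projection onto a ball is a contraction, so $|\hat\xi_i-\hat\xi_i'|\le t_i/\sqrt{m_i}$. Expanding the multilinear form at $\xi$ gives

$$|F_T(\xi')-F_T(\xi)|\le(1+\eta)t+\frac3{\sqrt m}\sum_{k=2}^dt^k .$$

If $\|\xi-\xi'\|_*\le2R$, the right side is $(1+o(1))\|\xi-\xi'\|_*$. For more distant pairs, the values clipped to $[-R,R]$ differ by at most $2R$. So the clipped $F_T$ is $(1+o(1))$-Lipschitz on the good set.

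Let $W_T$ be its McShane extension, clipped again. The extension is a minimum over a section of the closed set of good pairs $(T,\xi)$, and these sections lie in a fixed compact set. It is therefore measurable in $T$.

*Step 3: the function $Q_T$.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. By (10), $\partial_u\Psi\ge\frac12\cos\bar\theta$ for large $n$. So for fixed $w$, the variable $\Psi(U,w)$ has a uniformly bounded continuous density $k(x,w)$. It satisfies

$$\int k(x,w)\varphi(w)\,dw=\varphi(x),\qquad k(x,w)=\varphi(x)\ \text{ if }|w|\ge R\text{ or }|x|\ge R. \tag{11}$$

Let $p_T$ be the density of $\zeta'=\Psi(U,W_T(\xi))$ given $T$. It equals $\varphi$ outside $[-R,R]$, and

$$p_T(x)=\mathbb E[k(x,F_T(\xi))\mid T]+O(b_n).$$

Condition further on $\xi_2,\dots,\xi_d$, and put $a=\|T_{\{1\}}(\xi)\|$. Outside an event of probability at most $b_n$, we have $|a/\sqrt{m_1}-1|\le\eta$. The variable $F_T$ is then $a$ times a coordinate of a uniform unit vector, with density

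$$\frac{\Gamma(m_1/2)}{a\sqrt\pi\,\Gamma((m_1-1)/2)}\Big(1-\frac{w^2}{a^2}\Big)^{(m_1-3)/2}.$$

This is $(1+o(1))\varphi(w)$ uniformly on $[-R,R]$, because $\eta R^2\to0$ and $R^4/m\to0$. By (11), the values $|w|\le R$ contribute $(1+o(1))\varphi(x)$ to $p_T(x)$, and the other values contribute $o(1)\varphi(x)$. Since $b_n=o(\varphi(R))$, there is a sequence $\varepsilon_n\to0$ with $|p_T/\varphi-1|\le\varepsilon_n$ on all of $\mathbb R$.

Let $G_T$ be the distribution function of $p_T$, and set $Q_T=\Phi^{-1}\circ G_T$. This gives (b).

For each $x$, we can write $G_T(x)=(1-\varepsilon_n)\Phi(x)+\varepsilon_nv$ with $v\in[0,1]$. The function $\varphi\circ\Phi^{-1}$ is concave and nonnegative, so $\varphi(Q_T(x))\ge(1-\varepsilon_n)\varphi(x)$. Hence

$$Q_T'=\frac{p_T}{\varphi\circ Q_T}\le\frac{1+\varepsilon_n}{1-\varepsilon_n},$$

which completes (a).

*Step 4: the size of the repair.* Put $\zeta^\circ=U\cos\theta_0+F_T(\xi)\sin\theta_0$. We have $\zeta'=\zeta^\circ$ when $\xi$ is good and $U^2+F_T^2\le\log^2n$. Averaged over $T$, the pair $(U,F_T(\xi))$ is standard Gaussian. So $\mathbb P(\zeta'\ne\zeta^\circ)$ decays faster than any power of $n$. Both variables have fourth moments $O(R^4)$, so the same holds for $\mathbb E(\zeta'-\zeta^\circ)^2$.

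The map $Q_T$ is increasing and is the identity outside $[-R,R]$. The $L^1$ cost of a monotone coupling is the $L^1$ distance between the distribution functions. Therefore

$$\mathbb E[(\zeta-\zeta')^2\mid T]\le2R\int_{-R}^R|G_T(x)-\Phi(x)|\,dx. \tag{12}$$

Up to an error $\mathbb P(\zeta'\ne\zeta^\circ\mid T)$, the value $G_T(x)$ equals

$$G_T^\circ(x)=\mathbb E_\xi\,\Phi\Big(\frac{x-F_T(\xi)\sin\theta_0}{\cos\theta_0}\Big).$$

This is defined for all $T$, and its mean over $T$ is $\Phi(x)$. Since $\mathbb E_\xi(F_T-F_{T'})^2=\|T-T'\|_F^2/\bar m$, it is $(\bar m^{-1/2}\tan\bar\theta)$-Lipschitz in $T$. By (F1),

$$\mathbb E_T|G_T^\circ(x)-\Phi(x)|\le n^{-1-c/2}\tan\bar\theta.$$

So the average of (12) over $T$ is $O(R^2n^{-1-c/2})$. By Markov's inequality, the left side of (c) is at most $n^{-1-c/4}$ outside a further set of tensors of probability $o(1)$. We call the remaining tensors admissible. ∎
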